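\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{example}[thm]{Example}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{Local Limit Theorems and Voting Power\\ in the Voter Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

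\begin{document}
\maketitle

\begin{abstract}
\noindent We study the voting measures given by the symmetric equilibrium of the voter model, in which voters repeatedly copy each other's opinions. We cover all translation invariant models on $\IZ^d$ in which both opinions coexist, as well as a class of inhomogeneous networks. We prove a joint local limit theorem for the voting margins of a fixed number of groups of arbitrary shape, provided that the group sizes are polynomially comparable and the integrated tail $R(t)$ of the heat kernel is $o(1/\log t)$. The latter condition holds for every irreducible translation invariant model with $d\geq3$. The theorem fails on a network with $R(t)=O(\log\log t/\log t)$. A Lee--Yang theorem for the voter model shows that our error bound has the optimal order for a cube in the nearest neighbour model. Under the assumptions of the local limit theorem, we determine the asymptotic probability of a decisive vote in a two-tier voting system. In the nearest neighbour model on $\IZ^3$, a cube with an even number $n$ of voters is tied with probability asymptotic to an explicit multiple of $n^{-5/6}$. After random relabelling, its votes are asymptotically equal in total variation to those of a de Finetti voting model with subcritical convergence speed $n^{-1/6}$.
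\end{abstract}

Keywords: voter model, local limit theorem, voting power, de Finetti representation, Lee--Yang theorem

2020 Mathematics Subject Classification: 60F05, 60K35, 91B12

\section{Introduction}

Suppose $n$ voters each cast a vote in $\{-1,1\}$, and let the voting margin $S$ be the sum of the votes. Two characteristics of $S$ govern the design of two-tier voting systems. The probability of a tie measures the influence of a voter \cite{Penrose}. The expected absolute margin $\IE|S|$ gives the council weights which minimise the democracy deficit when the groups are independent \cite{Kirsch}. For independent fair votes and even $n$,
\begin{equation}\label{eq:penrose}
\IP(S=0)\;\IE|S|\xrightarrow[n\to\infty]{}\frac2\pi,
\end{equation}
and both characteristics lead to the square root law.

Election data do not support independence. They suggest that $\IE|S|/n$ decays like $n^{-\alpha}$ with $\alpha$ between about $0.1$ and $0.2$; see Gelman, Katz, and Bafumi \cite{GKB} and the discussion in \cite{Toth}. Toth \cite{Toth} reproduced these exponents by means of \emph{de Finetti voting models}. In such a model, a bias vector $m\in\IR^M$ is drawn from a symmetric measure $\mu_n$, and the members of group $\lambda$ then vote independently with mean $\bar m_\lambda$. We take $\bar m_\lambda$ to be $m_\lambda$ truncated to $[-1,1]$. If $\mu_n$ is the contraction of a fixed measure $\mu$ by a factor $\eps_n$, there is a fast, a critical, and a subcritical regime, according to whether $\eps_n\sqrt n$ tends to zero, a positive constant, or infinity. The data point to the subcritical regime.

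This leaves two questions. First, the exponent is put into these models by hand, and one would like to derive them from an interaction between voters. Second, the local limit theorem in \cite{Toth} concerns only the fast regime, and the size of the margin does not determine the probability of a tie. If the bias is $\pm n^{-\alpha}$ with $0<\alpha<1/2$, as in the example in \cite{Toth}, a tie has probability at most $\exp(-n^{1-2\alpha}/2)$. To infer voting power from observed margins, one has to know the distribution of $S$ down to a single vote.

We answer both questions for the voter model \cite{CS,HL}, the basic model of opinion formation by imitation. Let $V$ be a countable set of voters and $p$ a stochastic matrix on $V$. Voter $x$ holds an opinion $\eta_x\in\{-1,1\}$ and replaces it by that of $y$ at rate $p(x,y)$. Traced backwards in time, opinions follow coalescing random walks with transition matrices $p_t:=e^{t(p-I)}$.

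\begin{defn}
Start coalescing random walks from all points of $V$, and put two voters in the same cluster if their walks eventually coalesce. Give each cluster an independent fair sign. We call the resulting measure $\IP$ on $\{-1,1\}^V$ the \emph{voter equilibrium}.
\end{defn}

The measure $\IP$ is the long time limit of the dynamics started from independent fair opinions. It is stationary and invariant under reversal of all votes. The correlation $\IE\,\eta_x\eta_y$ is the probability that independent walks from $x$ and $y$ ever meet. See \cite[Chapter V]{Liggett} for these facts.

\begin{defn}\label{def:adm}
Set
\[
r(t):=\sup_{x,y}p_t(x,y),\qquad R(t):=\int_t^\infty r(s)\dd s,\qquad \gamma_x:=\sum_y p(x,y)\,(1-\IE\,\eta_x\eta_y).
\]
We call $p$ \emph{admissible} if $\sum_xp(x,y)\leq1$ for all $y$, $R(0)<\infty$, and $\gamma:=\inf_x\gamma_x>0$.
\end{defn}

The first condition limits the rate at which anyone is copied. The second makes old opinions disperse, and the third says that each voter sometimes disagrees with those she copies. The function $R$ measures the speed of correlation decay.

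A translation invariant $p$ on $\IZ^d$ is admissible as soon as the difference of two independent walks is transient, which is the condition for coexistence of the two opinions \cite{HL}. Indeed, the column sums equal $1$, the quantity $r(2t)$ is at most the return probability $\sum_yp_t(0,y)^2$ of the difference walk, and $\gamma$ is the escape probability of that walk.

Bramson and Griffeath \cite{BG} proved a central limit theorem for the nearest neighbour equilibrium on $\IZ^3$. Their normalisation $n^{5/6}$ corresponds to $\alpha=1/6$. Z\"ahle \cite{Zahle} treated higher dimensions and more general kernels, and Hammond and Sheffield \cite{HS} obtained a range of exponents in a related long range model. These are statements about convergence in distribution. To our knowledge, no local limit theorem was known for the voter equilibrium, even for cubes in $\IZ^3$.

Local limit theorems are available for Gibbs fields with variance of order $n$ \cite{DT} and for Curie--Weiss models \cite{BRR,FKT}. However, the nearest neighbour voter equilibrium is not Gibbsian \cite{LS}. For the critical planar Ising model, the characteristic function at frequency $\theta$ is bounded in \cite{CGN} by finding many clusters of size about $1/\theta$. This argument does not carry over either, since a cube of side $L$ in $\IZ^3$ is shared mostly among clusters that occupy about $L^2$ of its sites.

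We use the dynamics instead. For each frequency, we condition on the opinions at an earlier time chosen according to that frequency, an idea used for stochastic differential equations by Fournier and Printems \cite{FP}. We then need the conditional characteristic function with far greater accuracy than a martingale central limit theorem provides. The main step is a convergent expansion of its logarithm, uniform in the earlier opinions. Recursions for cumulants and majorants for them are familiar from \cite{BK,FGR}. The point here is an estimate which remains valid over arbitrarily long times. A second application of the same expansion shows that the conditional variance is rarely small.

Section \ref{sec:Results} states the results, the main one being Theorem \ref{thm:LLT}. They are proved in Section \ref{sec:Proofs}. Section \ref{sec:Examples} applies them to lattice models with exponents in the empirical range, and Section \ref{sec:Conclusion} concludes.

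\section{Results}\label{sec:Results}

\begin{notation}
For a finitely supported $f:V\to\IR$, let $S_f:=\sum_xf(x)\eta_x$ and $\sigma_f^2:=\IE S_f^2$. The \emph{groups} are disjoint non-empty finite sets $A_1,\ldots,A_M\subset V$ of sizes $n_\lambda$. We set $n:=\sum_\lambda n_\lambda$ and $n_*:=\min_\lambda n_\lambda$. The group voting margins $S_\lambda:=\sum_{x\in A_\lambda}\eta_x$ form a vector $\bS$ with values in $\mathcal L:=\prod_\lambda(n_\lambda+2\IZ)$. Its characteristic function is $\varphi$, its covariance matrix is $\Sigma$, and $\ell$ is the smallest eigenvalue of $\Sigma$. We write $\phi$ for the density of $\cN(0,I_M)$, and
\[
\rho(x):=\min_{U\geq1}\left(\frac{U^2}{x}+R(U)\right),\qquad x>0.
\]
\end{notation}

For admissible $p$, the function $\rho$ decreases to $0$, and we will see in (\ref{eq:ell}) that $\ell\geq\gamma n_*/2$. The error in the local Gaussian approximation is
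\[
\Delta:=\sup_{k\in\mathcal L}\left|\frac{\sqrt{\det\Sigma}}{2^M}\,\IP(\bS=k)-\phi\big(\Sigma^{-1/2}k\big)\right|.
\]

\begin{thm}\label{thm:LLT}
Let $p$ be admissible and $M\in\IN$. There are constants $c,C>0$, depending only on $\gamma$ and $M$, such that for all groups $A_1,\ldots,A_M$
\begin{equation}\label{eq:LLT}
\Delta\leq C\rho(\ell)+\sqrt{\det\Sigma}\;\exp\left(-\frac{c}{\rho(n_*)}\right).
\end{equation}
In particular, for fixed $p$ and $M$, we have $\Delta\to0$ along any sequence of groups, provided that
\begin{equation}\label{eq:H}
R(t)=o\left(\frac1{\log t}\right)\text{ as }t\to\infty,\qquad n_*\to\infty,\qquad\log n=O(\log n_*).
\end{equation}
\end{thm}

The groups may be disconnected, sparse, or interlaced, and $\Sigma$ need not have a limit under any normalisation. The theorem is deduced from the following two estimates.

\begin{thm}\label{thm:char}
Let $p$ be admissible. There are $c,C>0$, depending only on $\gamma$, with the following properties.
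\begin{enumerate}
\item For every finitely supported $f\neq0$ and every $k\geq3$, the $k$-th cumulant of $S_f/\sigma_f$ has absolute value at most
\[
k!\,\Big(C\rho\big(\sigma_f^2/\|f\|_\infty^2\big)\Big)^{k/2-1}.
\]
\item For all groups and all $\theta\in[-\pi/2,\pi/2]^M$,
\[
|\varphi(\theta)|\leq\exp\left(-c\min\left\{\theta\cdot\Sigma\theta,\ \frac1{\rho(n_*)}\right\}\right).
\]
\end{enumerate}
\end{thm}

We turn to two-tier voting. Suppose all groups have odd size and carry weights $\omega_\lambda>0$, and a proposal passes if $\sum_\lambda\omega_\lambda\operatorname{sgn}S_\lambda>0$. A voter is \emph{decisive} if reversing her vote, with all other votes held fixed, changes the outcome. For $Z\sim\cN(0,\Sigma)$, set
\[
\beta_\lambda:=\operatorname{Prob}\Big(-\omega_\lambda<\sum_{\nu\neq\lambda}\omega_\nu\operatorname{sgn}Z_\nu\leq\omega_\lambda\ \Big|\ Z_\lambda=0\Big).
\]
For diagonal $\Sigma$, this is the Penrose--Banzhaf power of group $\lambda$ in the council.

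\begin{cor}\label{cor:power}
Let $p$ be admissible and $M$ fixed, and assume (\ref{eq:H}).
\begin{enumerate}
\item If $n_\lambda$ is even, then $\IP(S_\lambda=0)\,\IE|S_\lambda|\to2/\pi$.
\item If all group sizes are odd, then, uniformly in $x\in A_\lambda$ and in the weights,
\[
\IP(x\textup{ is decisive})=\frac2\pi\,\frac{\beta_\lambda+o(1)}{\IE|S_\lambda|}.
\]
\end{enumerate}
\end{cor}

Thus (\ref{eq:penrose}) survives with the same constant, although both of its factors may change by a power of $n$. Next we identify the voting measure itself.

\begin{cor}\label{cor:deFinetti}
Let $p$ be admissible and $M$ fixed, and assume (\ref{eq:H}). Set $N:=\operatorname{diag}(n_1,\ldots,n_M)$, and suppose that $\Sigma-N$ is positive semi-definite, which is always true for $M=1$. Permute the votes within each group uniformly at random. Then the total variation distance between the joint law of all $n$ votes and the de Finetti voting model with
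\[
\mu_n:=\cN\big(0,\,N^{-1}(\Sigma-N)N^{-1}\big)
\]
tends to $0$. Moreover, $\mu_n$ converges weakly to $\delta_0$.
\end{cor}

Exchangeability alone would not give this. The theorem of Diaconis and Freedman \cite{DF} approximates $k$ out of $n$ votes with an error of order $k/n$, and the uniform distribution on tied configurations is far from every mixture of i.i.d.\ votes.

Finally, we discuss the two terms in (\ref{eq:LLT}). The first has the right order for a single group in the lattice models of Proposition \ref{prop:lattice}. This follows from an analogue of the circle theorem of Lee and Yang \cite{LY}.

\begin{thm}\label{thm:LY}
Let $p$ be any stochastic matrix, and let $S$ be the voting margin of a single group of size $n$ under the voter equilibrium. All complex zeros of $z\mapsto\IE e^{zS}$ are purely imaginary. Consequently, there are absolute constants $c,n_0>0$ such that
\[
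\Delta\geq c\,\frac{\IE S^2}{n^2}\qquad\text{whenever }n\geq n_0.
\]
\end{thm}

The second term cannot be omitted. Within the class of admissible matrices, the speed condition in (\ref{eq:H}) is optimal up to a factor $\log\log t$.

\begin{prop}\label{prop:counter}
For each $\eps>0$, there are an admissible $p$ with $R(t)=O(\log\log t/\log t)$ and a sequence of single groups with $n\to\infty$ such that $\IP(S=0)\geq n^{-\eps}$. For $\eps<1/2$, this implies $\Delta\to\infty$.
\end{prop}

\section{Proofs}\label{sec:Proofs}

In Sections \ref{sec:prelim}--\ref{sec:cors}, $p$ is admissible. The positive constants $c,C$ may change from line to line and depend only on $\gamma$ unless stated otherwise.

\subsection{Preliminaries}\label{sec:prelim}

Functions on $V$ are row vectors, and their products and inequalities are understood pointwise. Multiplication by $p$ or $p_t$ contracts the norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and preserves the sum of a non-negative function. Since $\sum_xp_t(x,y)^2\leq r(t)$, we also have
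\begin{equation}\label{eq:heat}
\|hp_t\|_\infty\leq r(t)\|h\|_1,\qquad\|hp_t\|_\infty\leq r(t)^{1/2}\|h\|_2.
\end{equation}
We write
\[
f_t:=fp_t,\qquad v_f(T):=\int_0^T\|f_t\|_2^2\dd t.
\]

Let $P_t$ be the semigroup of the voter model, $\eta^x$ the configuration $\eta$ reversed at $x$, and $\nabla_xg(\eta):=g(\eta^x)-g(\eta)$. The generator is
\[
\mathcal Gg=\sum_xc_x\nabla_xg,\qquad c_x(\eta):=\frac12\sum_yp(x,y)(1-\eta_x\eta_y),
\]
and $\IE c_x=\gamma_x/2$. For finite $B\subset V$, let $\eta_B:=\prod_{x\in B}\eta_x$. Then
\[
\mathcal G\eta_B=\sum_{x\in B}\sum_yp(x,y)\big(\eta_{B\triangle\{x\}\triangle\{y\}}-\eta_B\big).
\]
This gives the standard duality $P_t\eta_B=\mathbf E\,\eta_{B_t}$. Here $B_t$ is obtained by running independent walks from the points of $B$ and removing two of them whenever they meet. The symbols $\mathbf P$ and $\mathbf E$ refer to the walks or to the dynamics.

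Let $\cA_k$ be the Banach space of functions $g=\sum_{|B|\leq k}\hat g(B)\eta_B$ with $\|g\|:=\sum_B|\hat g(B)|<\infty$. This norm dominates the supremum norm and is submultiplicative. The operator $\mathcal G$ is bounded on $\cA_k$, and $P_t=e^{t\mathcal G}$ is a contraction there. Define a function $Dg$ on $V$ by
\[
Dg(y):=\|\nabla_yg\|=2\sum_{B\ni y}|\hat g(B)|.
\]
Directly from the definitions,
\begin{gather}
D(gh)\leq\|g\|\,Dh+\|h\|\,Dg,\qquad\|c_x\|\leq1,\qquad Dc_x(y)\leq\II_{\{x=y\}}+p(x,y),\label{eq:D1}\\
\sum_xD(\nabla_xg)(y)=4\sum_{B\ni y}|B|\,|\hat g(B)|\leq2k\,Dg(y),\qquad g\in\cA_k.\label{eq:D2}
\end{gather}
For $k=1$, only $x=y$ contributes to (\ref{eq:D2}). Duality and $\mathbf P(y\in B_t)\leq\sum_{x\in B}p_t(x,y)$ give
\begin{equation}\label{eq:D3}
D(P_tg)\leq(Dg)p_t.
\end{equation}

The next lemma is a version of a classical fact (cf.\ \cite[Chapter V]{Liggett}).

\begin{lem}\label{lem:mixing}
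For every $g\in\cA_k$, we have $P_tg\to\IE g$ in $L^1(\IP)$ as $t\to\infty$.
\end{lem}

\begin{proof}
After time $t$, two independent walks spend an expected time of at most $R(t)$ together. Once together, they remain so for an expected time of at least $1/2$. Hence they are together at some time after $t$ with probability at most $2R(t)$. In particular, $m_t(x):=\sum_yp_t(x,y)\eta_y$ satisfies $\IE\,m_t(x)^2\leq2R(t)$.

It suffices to treat $g=\eta_B$. Ignoring all annihilations after time $t$, we obtain
\[
\Big|P_{2t}\eta_B-\mathbf E\prod_{x\in B_t}m_t(x)\Big|\leq2|B|^2R(t).
\]
So the distance in $L^1(\IP)$ between $P_{2t}\eta_B$ and the constant $\mathbf P(B_t=\emptyset)$ is at most $2|B|^2R(t)+\sqrt{2R(t)}$. By stationarity, $\IE P_{2t}\eta_B=\IE\eta_B$, and the claim follows.
\end{proof}

Fix a finitely supported real $f$ and a real $Q\in\cA_2$. Define $\psi_k(t)$ by the formal power series
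\begin{equation}\label{eq:Psi}
\Psi_t:=\log P_t\exp\big(zS_f+z^2Q\big)=\sum_{k\geq1}z^k\psi_k(t).
\end{equation}
The coefficient of $z^k$ in $e^{\Psi_t}$ is a smooth function of $t$ with values in $\cA_k$. Since $\cA_j\cA_k\subset\cA_{j+k}$, the same is true of $\psi_k(t)$. The equation $\partial_te^{\Psi}=\mathcal Ge^\Psi$ reads $\partial_t\Psi=\sum_xc_x(e^{\nabla_x\Psi}-1)$. Comparing coefficients and using Duhamel's formula, we get
\begin{equation}\label{eq:rec}
\psi_k(t)=P_t\psi_k(0)+\sum_{\bk}\frac1{j!}\int_0^tP_{t-s}N_{\bk}(s)\dd s,\qquad N_{\bk}:=\sum_xc_x\prod_{i=1}^j\nabla_x\psi_{k_i}.
\end{equation}
The first sum runs over all tuples $\bk=(k_1,\ldots,k_j)$ of $j\geq2$ positive integers with sum $k$. The sums over $x$ converge in norm, because $\|Dg\|_1\leq2k\|g\|$ on $\cA_k$. We have $\psi_k(0)=0$ for $k\geq3$, and
\begin{equation}\label{eq:psi12}
\psi_1(t)=S_{f_t},\qquad\psi_2(t)=P_tQ+2\int_0^tP_{t-s}\Big(\sum_xf_s(x)^2c_x\Big)\dd s.
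\end{equation}

For $Q=0$, we have $P_tS_f^2=\psi_1(t)^2+2\psi_2(t)$. The function $\psi_1(t)$ is bounded by $\|f\|_1$ and tends to $0$ in $L^1(\IP)$ by Lemma \ref{lem:mixing}. Taking expectations and letting $t\to\infty$ yields
\begin{equation}\label{eq:var}
\sigma_f^2=2\int_0^\infty\sum_x\gamma_xf_s(x)^2\dd s,\qquad\text{so}\qquad2\gamma\,v_f(\infty)\leq\sigma_f^2\leq2v_f(\infty).
\end{equation}
As $p-I$ has norm at most $2$, we have $\|f_s\|_2\geq e^{-2s}\|f\|_2$. Therefore $\sigma_f^2\geq\gamma\|f\|_2^2/2$, and
\begin{equation}\label{eq:ell}
\ell\geq\gamma n_*/2.
\end{equation}

\subsection{Convergence of the Expansion}

The dependence of all $\psi_k(t)$ with $k\geq2$ on the individual opinions is controlled by a single function on $V$, namely
\[
w_t:=(DQ)p_t+\int_0^t(f_s^2)\,p_{t-s}\dd s.
\]
It satisfies $\|w_t\|_1=\|DQ\|_1+v_f(t)$ and $w_sp_{t-s}\leq w_t$ for $s\leq t$.

\begin{lem}\label{lem:expansion}
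There is an absolute constant $C_0\geq1$ such that the following holds. If $T,\eps\in(0,\infty)$ satisfy
\begin{equation}\label{eq:hyp}
\|f\|_\infty+\int_0^T\|f_t\|_\infty\dd t\leq\eps,\qquad\sup_{t\leq T}\|w_t\|_\infty+\int_0^T\|w_t\|_\infty\dd t\leq\eps^2,
\end{equation}
then $\|\psi_k(T)\|\leq(C_0\eps)^{k-2}\|w_T\|_1$ for all $k\geq3$.
\end{lem}

\begin{proof}
Let $\Pi:=\sum_{i\geq0}2^{-i}p^i$ and $\bar w_t:=w_t\Pi$. The matrix $\Pi$ commutes with $p_t$, and entrywise we have $I\leq\Pi$ and $p\leq\Pi p\leq2\Pi$. Hence
\begin{equation}\label{eq:wbar}
w_t\leq\bar w_t,\qquad\bar w_tp\leq2\bar w_t,\qquad\bar w_sp_{t-s}\leq\bar w_t,\qquad\|\bar w_t\|_q\leq2\|w_t\|_q\quad(q=1,\infty).
\end{equation}
For $t\leq T$, set
\[
a(t):=2\|f_t\|_\infty+\frac2\eps\|w_t\|_\infty,\qquad\tau(t):=4\eps+\int_0^ta(s)\dd s.
\]
By (\ref{eq:hyp}), $a(t)\leq4\eps\leq\tau(t)\leq8\eps$. Define $b_1:=1$ and $b_k:=15\sum_{\bk}b_{\bk}$ for $k\geq2$, where $b_{\bk}:=\prod_ib_{k_i}$ and $\bk$ is as in (\ref{eq:rec}). The generating function $b(z)$ of this sequence solves $b=z+15b^2/(1-b)$. By the analytic implicit function theorem, it converges near $0$, so $b_k$ grows at most exponentially.

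We prove by induction that
\begin{equation}\label{eq:ind}
D\psi_k(t)\leq b_k\,\tau(t)^{k-2}\,\bar w_t,\qquad k\geq2,\ t\leq T.
\end{equation}
Since $\|\bar w_t\|_\infty\leq\eps a(t)$, the bound (\ref{eq:ind}) implies
\begin{equation}\label{eq:sup}
\|D\psi_k(t)\|_\infty\leq b_k\,\tau(t)^{k-1}a(t)\leq b_k\,\tau(t)^k.
\end{equation}
The bound (\ref{eq:sup}) also holds for $k=1$, because $D\psi_1(t)=2|f_t|$.

Fix $k\geq2$, assume these bounds for smaller indices, and consider one tuple $\bk$. At time $s$, set
\[
h:=\prod_{i=1}^jD\psi_{k_i},\qquad h_i(y):=\sum_xD(\nabla_x\psi_{k_i})(y)\prod_{l\neq i}D\psi_{k_l}(x).
\]
By (\ref{eq:D1}),
\begin{equation}\label{eq:N}
\|N_{\bk}\|\leq\|h\|_1,\qquad DN_{\bk}\leq h+hp+\sum_{i=1}^jh_i.
\end{equation}
By (\ref{eq:D2}), we have $h_i=2h$ if $k_i=1$, and $h_i\leq2k_i\,D\psi_{k_i}\prod_{l\neq i}\|D\psi_{k_l}\|_\infty$ in general.

\emph{Case 1: all $k_i$ equal $1$.} Then $j=k$ and
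\begin{equation}\label{eq:h1}
h=(2|f_s|)^k\leq4\tau(s)^{k-2}f_s^2.
\end{equation}
Thus $DN_{\bk}(s)\leq4(2k+3)\tau(s)^{k-2}(f_s^2)\Pi$. By (\ref{eq:D3}) and the definition of $w_t$, the contribution of $\bk$ to $D\psi_k(t)$ is at most
\[
\frac{4(2k+3)}{k!}\,\tau(t)^{k-2}\bar w_t\leq14\,\tau(t)^{k-2}\bar w_t.
\]

\emph{Case 2: some $k_i$ is at least $2$.} Then $k\geq3$. Apply (\ref{eq:ind}) to the factor with index $i$, the first bound in (\ref{eq:sup}) to one other factor, and the second bound to all remaining factors. This gives
\begin{equation}\label{eq:h2}
h\leq D\psi_{k_i}\prod_{l\neq i}\|D\psi_{k_l}\|_\infty\leq b_{\bk}\,\tau(s)^{k-3}a(s)\,\bar w_s
\end{equation}
for each $i$ with $k_i\geq2$. Consequently, every $h_l$ is at most $2k_l$ times the right hand side of (\ref{eq:h2}), and $hp$ is at most twice that expression. By (\ref{eq:D3}), (\ref{eq:wbar}), and $\tau'=a$, the contribution of $\bk$ to $D\psi_k(t)$ is at most
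\[
(2k+3)\,b_{\bk}\,\bar w_t\int_0^t\tau(s)^{k-3}a(s)\dd s\leq\frac{2k+3}{k-2}\,b_{\bk}\,\tau(t)^{k-2}\bar w_t\leq9\,b_{\bk}\,\tau(t)^{k-2}\bar w_t.
\]
The time integral has cancelled the factor $k$ lost in (\ref{eq:D2}).

For $k=2$, there is also the initial term, with $D(P_tQ)\leq\bar w_t$. Adding all contributions proves (\ref{eq:ind}).

Finally, let $k\geq3$. By (\ref{eq:h1}) and (\ref{eq:h2}), in both cases
\[
\int_0^T\|h\|_1\dd s\leq4\,b_{\bk}\,\tau(T)^{k-2}\|w_T\|_1.
\]
Now (\ref{eq:rec}) and (\ref{eq:N}) give $\|\psi_k(T)\|\leq b_k(8\eps)^{k-2}\|w_T\|_1$, which proves the lemma.
\end{proof}

Set $\eps_0:=\gamma/(32C_0)$. If (\ref{eq:hyp}) holds with $\eps=\eps_0$, the series (\ref{eq:Psi}) converges for $|z|<2$. For each $\eta$, the function $P_T\exp(zS_f+z^2Q)(\eta)$ is entire in $z$, so it equals the exponential of this series there. Summing the terms with $k\geq3$, we obtain for all $\eta$ and $|z|\leq1$
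\begin{equation}\label{eq:approx}
\left|P_T\exp\big(zS_f+z^2Q\big)\right|\leq\exp\Big(\Re\big(z\psi_1(T)+z^2\psi_2(T)\big)+\frac\gamma{16}\|w_T\|_1\Big).
\end{equation}

\begin{lem}\label{lem:eps}
Let $Q=0$, $f\neq0$, $T>0$, and $U\geq1$. Then (\ref{eq:hyp}) holds with
\[
\eps:=3U\|f\|_\infty+2\sqrt{v_f(T)R(U)},
\]
and $\|w_t\|_\infty\leq\eps\|f\|_\infty$ for $t\leq T$.
\end{lem}

\begin{proof}
By (\ref{eq:heat}), $\|f_{2t}\|_\infty\leq r(t)^{1/2}\|f_t\|_2$. By the Cauchy--Schwarz inequality, the times $t>2U$ contribute at most $2\sqrt{v_f(T)R(U)}$ to $\int_0^T\|f_t\|_\infty\dd t$. The other times contribute at most $2U\|f\|_\infty$. This proves the first condition. It follows that $\|w_t\|_\infty\leq\int_0^T\|f_s\|_\infty^2\dd s\leq\eps\|f\|_\infty$. Using (\ref{eq:heat}) again,
\[
\int_0^T\|w_t\|_\infty\dd t\leq\int_0^T\!\!\int_0^\infty\min\big\{\|f_s\|_\infty^2,\ r(u)\|f_s\|_2^2\big\}\dd u\dd s\leq U\eps\|f\|_\infty+v_f(T)R(U).
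\]
The sum of the last two bounds is at most $\eps^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}

For statement 1, take $Q=0$. Then $k!\,\psi_k(T)$ is the $k$-th cumulant formed from the moments $P_TS_f^j$, $j\leq k$. By Lemma \ref{lem:mixing}, it converges in probability to the $k$-th cumulant of $S_f$ under $\IP$ as $T\to\infty$. By (\ref{eq:var}) and Lemma \ref{lem:eps} with the best choice of $U$, condition (\ref{eq:hyp}) holds for all $T$ with $\eps^2=C\sigma_f^2\,\rho(\sigma_f^2/\|f\|_\infty^2)$. Since $\|w_T\|_1\leq\sigma_f^2/(2\gamma)$, statement 1 follows from Lemma \ref{lem:expansion}.

Statement 2 requires two more lemmas. The first averages a conditional bound over the equilibrium.

\begin{lem}\label{lem:average}
Let $v,b>0$, and let $Q\in\cA_2$ be real with
\[
\IE Q\geq\gamma v,\qquad\|DQ\|_1\leq4v,\qquad\|DQ\|_\infty\leq4b.
\]
If a measurable function $F$ satisfies $|F|\leq\min\{1,\exp(-Q+\gamma v/2)\}$, then for every $U\geq1$
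\[
\IE|F|\leq\exp\left(-c\min\left\{v,\ \frac v{Ub},\ \frac1{R(U)}\right\}\right).
\]
\end{lem}

\begin{proof}
Set
\[
s:=\frac{\eps_0^2}{12}\min\left\{1,\ \frac1{Ub},\ \frac1{vR(U)}\right\}.
\]
We use the expansion with $f=0$ and with $-sQ$ in place of $Q$. Then $w_t=s(DQ)p_t$, so $\|w_t\|_\infty\leq4s\min\{b,vr(t)\}$. For every $T$, the second expression in (\ref{eq:hyp}) is at most $8sUb+4svR(U)\leq\eps_0^2$. Hence (\ref{eq:approx}) with $z=1$ gives
\[
P_Te^{-sQ}\leq\exp(-sP_TQ+s\gamma v/4).
\]
Take expectations and let $T\to\infty$. Stationarity, Lemma \ref{lem:mixing}, and bounded convergence yield $\IE e^{-sQ}\leq e^{-3s\gamma v/4}$. As $|F|\leq1$ and $s\leq1$,
\[
\IE|F|\leq\IE|F|^s\leq e^{s\gamma v/2}\,\IE e^{-sQ}\leq e^{-s\gamma v/4}.\qedhere
\]
\end{proof}

The second lemma treats large frequencies, for which a short time suffices.

\begin{lem}\label{lem:short}
Let $f$ be finitely supported and equal to $\vartheta$ on a finite set $B$, and let $\kappa:=2e^{-2}\sin^2\vartheta$. For all $0<t\leq1$ and all $\eta$,
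\[
\big|P_te^{iS_f}(\eta)\big|\leq\exp\Big(-\frac{\kappa t}2\sum_{x\in B}c_x(\eta)+20\kappa t^2|B|\Big).
\]
\end{lem}

\begin{proof}
Let $B_+:=\{x\in B:\eta_x=1\}$. Neither side changes if $\eta$ is replaced by $-\eta$, so we may assume $\sum_{x\in B_+}c_x\geq\frac12\sum_{x\in B}c_x$.

Construct the dynamics on $[0,t]$ from independent Poisson processes of arrows. An arrow $(x,y)$ occurs at rate $p(x,y)$ and makes $x$ copy $y$. Call it \emph{free} if $x\in B_+$ and the initial opinion $\eta_y$ is $-1$. Let $J$ be the set of voters in $B_+$ who are not an endpoint of any non-free arrow. Let $W$ be the set of voters $y$ with $\eta_y=-1$ who copy nobody during $[0,t]$. Both sets are determined by the non-free arrows.

Condition on the non-free arrows and on the free arrows $(x,y)$ with $x\notin J$. Nobody copies a member of $J$. Hence the evolution outside $J$ is now determined, and the final opinions of the members of $J$ are conditionally independent. A voter $x\in J$ ends with $1$ if she copies nobody, which has probability at least $e^{-1}$. She ends with $-1$ if she copies exactly once, from a member of $W$, which has probability at least $te^{-1}p(x,W)$.

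A sign which equals $1$ with probability $q$ has a characteristic function of modulus at most $\exp(-2q(1-q)\sin^2\vartheta)$ at $\vartheta$. Therefore
\[
\big|P_te^{iS_f}(\eta)\big|\leq\mathbf E\exp\Big(-\kappa t\sum_{x\in J}p(x,W)\Big).
\]
Subtracting the voters lost from $B_+$ and from $\{y:\eta_y=-1\}$, we get
\[
\sum_{x\in J}p(x,W)\geq\sum_{x\in B_+}c_x-Y,\qquad Y:=\sum_{\text{arrows }(x,y)}\big(\II_B(x)+\II_B(y)+(\II_Bp)(x)\big).
\]
The summands of $Y$ lie in $[0,3]$, and $\mathbf EY\leq3t|B|$. The exponential formula for Poisson processes gives $\mathbf Ee^Y\leq\exp((e^3-1)t|B|)\leq e^{20t|B|}$. Since $\kappa t\leq1$, Jensen's inequality gives $\mathbf Ee^{\kappa tY}\leq e^{20\kappa t^2|B|}$.
\end{proof}

We now prove statement 2. Let $\theta\neq0$ and $f:=\sum_\lambda\theta_\lambda\II_{A_\lambda}$, so that $\sigma_f^2=\theta\cdot\Sigma\theta$. By stationarity, $|\varphi(\theta)|\leq\IE|P_Te^{iS_f}|$ for every $T$. Choose $U\geq1$ with $\rho(n_*)=U^2/n_*+R(U)$, and set $\delta:=\eps_0/5$.

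\emph{Small frequencies: $\|f\|_\infty\leq\delta/U$.} Choose $T$ such that
\[
v:=v_f(T)=\min\left\{\frac{v_f(\infty)}2,\ \frac{\delta^2}{\rho(n_*)}\right\}.
\]
By Lemma \ref{lem:eps}, condition (\ref{eq:hyp}) holds with $Q=0$ and $\eps=\eps_0$, and $\|w_T\|_\infty\leq1/U$. Thus (\ref{eq:approx}) with $z=i$ gives
\[
\big|P_Te^{iS_f}\big|\leq\exp(-\psi_2(T)+\gamma v/16).
\]
By (\ref{eq:psi12}), (\ref{eq:D1}), and (\ref{eq:D3}), we have $\IE\psi_2(T)\geq\gamma v$ and $D\psi_2(T)\leq2w_T(I+p)$. So Lemma \ref{lem:average} applies to $\psi_2(T)$ with $b=1/U$. Since $v\leq1/R(U)$, it yields $|\varphi(\theta)|\leq e^{-cv}$. This is the required bound, because $v_f(\infty)\geq\sigma_f^2/2$.

\emph{Large frequencies: $\delta/U<|\theta_\lambda|\leq\pi/2$ for some $\lambda$.} Apply Lemma \ref{lem:short} with $B=A_\lambda$ and $t=\gamma/160$. Set
\[
b:=\frac{\kappa t}4,\qquad v:=b\,n_\lambda,\qquad Q:=2b\sum_{x\in A_\lambda}c_x.
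\]
The lemma states that $|P_te^{iS_f}|\leq\exp(-Q+\gamma v/2)$, and $Q$ satisfies the assumptions of Lemma \ref{lem:average} by (\ref{eq:D1}). As $\kappa\geq c/U^2$,
\[
\min\left\{v,\ \frac v{Ub},\ \frac1{R(U)}\right\}\geq c\min\left\{\frac{n_*}{U^2},\ \frac1{R(U)}\right\}\geq\frac c{\rho(n_*)}.
\]
This completes the proof of Theorem \ref{thm:char}.

\subsection{Proof of Theorem \ref{thm:LLT}}

Constants may now also depend on $M$. Set $\tilde\varphi(t):=\varphi(\Sigma^{-1/2}t)$ and $\Omega:=\Sigma^{1/2}[-\pi/2,\pi/2]^M$. Fourier inversion on $\mathcal L$ and on $\IR^M$ gives
\[
(2\pi)^M\Delta\leq\int_\Omega\big|\tilde\varphi(t)-e^{-|t|^2/2}\big|\dd t+\int_{\IR^M\setminus\Omega}e^{-|t|^2/2}\dd t.
\]
For $t\neq0$, let $\theta=\Sigma^{-1/2}t$ and $f=\sum_\lambda\theta_\lambda\II_{A_\lambda}$. Then $\sigma_f=|t|$ and $\sigma_f^2/\|f\|_\infty^2\geq\ell$. The odd cumulants of $S_f$ vanish by symmetry. By statement 1 of Theorem \ref{thm:char}, there is $c_1\in(0,1]$ such that the cumulant series converges on the ball $\Omega_0:=\{|t|^2\leq c_1/\rho(\ell)\}$ and satisfies
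\[
\left|\log\tilde\varphi(t)+\frac{|t|^2}2\right|\leq C\rho(\ell)|t|^4\leq\frac{|t|^2}4.
\]
Since $\rho(\ell)\geq1/\ell$, we have $\Omega_0\subset\Omega$. On $\Omega_0$, the first integrand is at most $C\rho(\ell)|t|^4e^{-|t|^2/4}$, whose integral is at most $C\rho(\ell)$.

On $\Omega\setminus\Omega_0$, statement 2 gives $|\tilde\varphi(t)|\leq e^{-c|t|^2}+e^{-c/\rho(n_*)}$. The integrals of the Gaussian terms over $\IR^M\setminus\Omega_0$ are at most $C\rho(\ell)$ by Chebyshev's inequality. The volume of $\Omega$ is $\pi^M\sqrt{\det\Sigma}$. This proves (\ref{eq:LLT}).

Under (\ref{eq:H}), we have $\rho(\ell)\to0$ by (\ref{eq:ell}). Also,
\[
\rho(n_*)\leq n_*^{-1/2}+R\big(n_*^{1/4}\big)=o(1/\log n),
\]
while $\sqrt{\det\Sigma}\leq n^M$. Hence $\Delta\to0$.

\subsection{Proof of Corollaries \ref{cor:power} and \ref{cor:deFinetti}}\label{sec:cors}

Let $\xi$ be uniform on $[-1,1]^M$ and independent of the votes. As $\Delta\to0$ and $\ell\to\infty$, the density of $\Sigma^{-1/2}(\bS+\xi)$ converges pointwise to $\phi$. By Scheff\'e's lemma,
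\begin{equation}\label{eq:TV}
d_{\mathrm{TV}}\big(\bS+\xi,\ \cN(0,\Sigma)\big)\to0.
\end{equation}
Write $\sigma_\lambda^2:=\Sigma_{\lambda\lambda}$. The variable $S_\lambda/\sigma_\lambda$ is asymptotically standard normal and has variance $1$, so $\IE|S_\lambda|/\sigma_\lambda\to\sqrt{2/\pi}$. For even $n_\lambda$, Theorem \ref{thm:LLT} with one group gives $\sigma_\lambda\IP(S_\lambda=0)\to\sqrt{2/\pi}$. This proves statement 1 of Corollary \ref{cor:power}.

For statement 2, it suffices to consider an arbitrary sequence of voters $x\in A_\lambda$ and of weights. Remove $x$ from $A_\lambda$, and let $\bS'$ and $\Sigma'$ be the new margins and their covariance matrix. The triangle inequality in $L^2(\IP)$ gives
\[
\big|\sqrt{\theta\cdot\Sigma'\theta}-\sqrt{\theta\cdot\Sigma\theta}\big|\leq|\theta_\lambda|\leq\sqrt{\theta\cdot\Sigma\theta/\ell}.
\]
Hence $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\to I_M$. So the local limit theorems for $\bS'$ and for $S'_\lambda$ remain true with $\Sigma$ in place of $\Sigma'$. In particular, $\IP(S'_\lambda=0)\,\IE|S_\lambda|\to2/\pi$.

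Divide the first of these local limit theorems by the second at $k_\lambda=0$. The result is a local limit theorem for $(S_\nu)_{\nu\neq\lambda}$ given $S'_\lambda=0$. Its covariance matrix is that of $(Z_\nu)_{\nu\neq\lambda}$ given $Z_\lambda=0$, whose eigenvalues are at least $\ell$. Thus the analogue of (\ref{eq:TV}) holds for the conditional law. Almost surely, adding $\xi_\nu$ does not change the sign of the odd integer $S_\nu$. Finally, $x$ is decisive if and only if
\[
S'_\lambda=0\qquad\text{and}\qquad-\omega_\lambda<\sum_{\nu\neq\lambda}\omega_\nu\operatorname{sgn}S_\nu\leq\omega_\lambda.
\]
Statement 2 follows.

We turn to Corollary \ref{cor:deFinetti}. All correlations are non-negative, so $\sigma_\lambda^2\geq n_\lambda$, which is the assertion about $M=1$. By (\ref{eq:heat}) and (\ref{eq:var}),
\[
\frac{\sigma_\lambda^2}{n_\lambda^2}\leq2\int_0^\infty\min\left\{\frac1{n_\lambda},\,r(t)\right\}\dd t\to0.
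\]
Hence $\mu_n\to\delta_0$, and there are $\delta_n\to0$ with $\mu_n([-\delta_n,\delta_n]^M)\to1$.

Let $\tilde\bS$ be the vector of margins in the de Finetti model. Given $m\in[-\delta_n,\delta_n]^M$, its coordinates are independent sums of i.i.d.\ signs, with means $n_\lambda m_\lambda$ and variances $n_\lambda(1+o(1))$. By the local de Moivre--Laplace theorem, the conditional law of $\tilde\bS+\xi$ is within $o(1)$ of $\cN(Nm,N)$ in total variation, uniformly in these $m$. The mixture of $\cN(Nm,N)$ over $\mu_n$ is $\cN(0,\Sigma)$. So (\ref{eq:TV}) holds for $\tilde\bS$ as well.

Adding $\xi$ preserves the total variation distance between laws on $\mathcal L$, so $d_{\mathrm{TV}}(\bS,\tilde\bS)\to0$. Given the margins, both voting measures are uniform on the compatible configurations. Their distance therefore equals that of the margins.

\subsection{Proof of Theorem \ref{thm:LY}}

We show that imitation preserves a class of polynomials without zeros in a product of half-planes. This strategy goes back to Asano \cite{Asano} and was used for the symmetric exclusion process in \cite{BBL}.

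A function $g$ of finitely many opinions extends uniquely to a polynomial $g(u)$ of degree at most one in each variable. Call a polynomial \emph{stable} if it does not vanish when $\Re u_x\geq0$ for all $x$. If $\Re u\geq0$, then $|1+u|\geq|1-u|$ and $1+u\neq0$. Hence
\begin{equation}\label{eq:affine}
a(1+u)+b(1-u)\neq0\qquad\text{for }|a|>|b|,\ \Re u\geq0.
\end{equation}
The extension of $e^{z\eta_x}$ is $\frac12\big(e^z(1+u_x)+e^{-z}(1-u_x)\big)$. So the extension of $e^{zS}$ is stable for $\Re z>0$.

Consider the elementary step in which $x$ copies $y\neq x$ with probability $q$. Its Markov operator maps $g$ to the restriction to $\{-1,1\}^V$ of the polynomial $G$ obtained by substituting $(1-q)u_x+qu_y$ for $u_x$. If $g$ is stable, so is $G$, by convexity. Only $u_y$ can occur in $G$ with degree two, and the extension of the new function is
\[
\tfrac12(1+u_y)\,G|_{u_y=1}+\tfrac12(1-u_y)\,G|_{u_y=-1}.
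\]
Fix all other variables in the closed right half-plane. If $G$ is constant in $u_y$, this expression equals $G\neq0$. Otherwise all roots of $G$ in $u_y$ have negative real part, so $G$ has larger modulus at $1$ than at $-1$, and (\ref{eq:affine}) applies. Thus elementary steps preserve stability.

The mean of $g$ under independent fair opinions is $g(0)$. So after finitely many elementary steps from this initial law, the mean of $e^{zS}$ has no zero in $\Re z>0$. The equilibrium law of $S$ is a limit of such laws. To see this, keep only the arrows within a finite subset of $V$, apply the Lie--Trotter product formula, let the subset increase to $V$, and let time tend to infinity. By Hurwitz's theorem, $\IE e^{zS}\neq0$ for $\Re z>0$. By symmetry, the same holds for $\Re z<0$.

Write $\sigma^2:=\IE S^2\in[n,n^2]$. As in \cite{Newman}, Hadamard's factorisation theorem gives
\[
\IE e^{zS}=\prod_j(1+a_jz^2),\qquad a_j>0,\qquad\sum_ja_j=\frac{\sigma^2}2.
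\]
For $h>0$, we have
\[
hn\geq\log\IE e^{hS}\geq\frac{\sigma^2h^2}2-\frac{h^4}2\sum_ja_j^2.
\]
Taking $h=4n/\sigma^2$ yields $\sum_ja_j^2\geq\sigma^6/(32n^2)$. Since $\log(1-x)\leq-x-x^2/2$ on $[0,1)$, it follows that
\[
\varphi(t/\sigma)\leq\exp\left(-\frac{t^2}2-\frac{\sigma^2t^4}{64n^2}\right),\qquad|t|\leq1.
\]
Let $K(x):=\int_{-1}^1(1-|t|)e^{itx}\dd t$. With absolute constants, we obtain
\[
\int_\IR K\phi\dd x-\IE K(S/\sigma)=\int_{-1}^1(1-|t|)\big(e^{-t^2/2}-\varphi(t/\sigma)\big)\dd t\geq c\,\frac{\sigma^2}{n^2}.
\]
As $|K(x)|\leq C/(1+x^2)$, the expectation differs from $\frac2\sigma\sum_{k\in\mathcal L}(K\phi)(k/\sigma)$ by at most $C\Delta$. The function $K\phi$ is a Schwartz function, so by Poisson summation this Riemann sum differs from the integral by at most $C\sigma^{-4}\leq Cn^{-1}\sigma^2/n^2$. The lower bound on $\Delta$ follows for large $n$.

\subsection{Proof of Proposition \ref{prop:counter}}

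The network consists of separate components with parameters $m\in\IN$ and $32\leq\vartheta\leq m/2$. Set $q:=\vartheta/m$. A component has two sets $K,K'$ of $m$ voters each and $m$ infinite rooted binary trees. The rates are as follows.
\begin{itemize}
\item A voter in $K$ copies a uniform member of $K$ at rate $1-q$ and a uniform member of $K'$ at rate $q$.
\item A voter in $K'$ copies a uniform member of $K'$ at rate $1-q$ and a uniform root at rate $q$.
\item A voter in a tree copies each of her two children at rate $1/2$.
\end{itemize}
For each sufficiently large $j$, we take two components with $m_j:=2^{2^j}$ and $\vartheta_j:=\delta2^j/j$, where $\delta>0$ will be chosen below. In this proof, $C$ is an absolute constant.

\emph{Admissibility.} All column sums are at most $1$. For $x$ in a tree, $p_t(x,y)\leq e^{-t/2}$. A walk started in $K\cup K'$ is still there at time $t$ with probability at most $(1+qt)e^{-qt}\leq2e^{-qt/2}$. After its first jump, its position is uniform on $K$ or on $K'$, given the set it is in. So it is at a given site of $K\cup K'$ with probability at most $e^{-t}+\frac2me^{-qt/2}$, and the term $e^{-t}$ is not needed if the starting point is uniform on $K$ or $K'$. It is at a given tree vertex with probability at most
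\[
\int_0^t\frac{2q}m\,e^{-qs/2}e^{-(t-s)/2}\dd s\leq\frac4m\,e^{-qt/2}.
\]
Consequently,
\[
R(t)\leq2e^{-t/2}+\sum_j\frac8{\vartheta_j}\,e^{-t/m_j}=O\left(\frac{\log\log t}{\log t}\right),
\]
as one sees by splitting the sum according to whether $m_j\leq\sqrt t$.

Walks from a tree vertex $x$ and from one of its children never meet if the former jumps first and moves to the other child. Hence $\gamma_x\geq1/4$. A walk started uniformly on $K$ or $K'$ spends an expected time of at most $8/\vartheta$ together with any independent walk, so they meet with probability at most $16/\vartheta\leq1/2$. Hence $\gamma_x\geq(1-q)/2\geq1/4$ on $K\cup K'$ as well.

\emph{The number of clusters.} Start coalescing walks from all sites of $K$. Let $X_t$ and $Y_t$ be the numbers of walks in $K$ and $K'$. Within $K$, coalescences occur at rate at least $X_t(X_t-1)/(2m)$, and likewise within $K'$. Set $a(u):=\mathbf EX_{u/q}/\vartheta$ and $b(u):=\mathbf EY_{u/q}/\vartheta$. By Jensen's inequality and $1/m\leq q$,
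\[
a'\leq-\frac{a^2+a}2,\qquad b'\leq a-\frac{b^2+b}2,\qquad a(0)\leq m,\qquad b(0)=0.
\]
Thus $z:=3a+b$ satisfies $z'\leq-z^2/8-z/6$. It follows that $z(u)\leq8/u$ and $\int_1^\infty z\dd u\leq48$. For $u\leq1$, we also have
\[
b(u)\leq\int_0^1\min\{m,8/s\}\dd s\leq C\log m.
\]
Combining these bounds gives $\int_0^\infty b\dd u\leq C\log\log m$.

Every walk eventually enters a tree. So the expected number of clusters meeting $K$ is at most
\[
q\int_0^\infty\mathbf EY_t\dd t=\vartheta\int_0^\infty b\dd u\leq C\vartheta\log\log m\leq C\delta\log_2m.
\]
By Jensen's inequality, all members of $K$ vote $1$ with probability at least $m^{-C\delta}$.

Let the group be the union of the sets $K$ of the two components with index $j$, so that $n=2m_j$. These components are independent, and the group is tied if its halves vote unanimously in opposite directions. Hence $\IP(S=0)\geq m_j^{-2C\delta}\geq n^{-\eps}$ for small $\delta$. The last assertion of the proposition follows from $\IE S^2\geq n$.

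\section{Examples of Voter Equilibria}\label{sec:Examples}

Let $p$ be translation invariant and irreducible on $\IZ^d$, and set $\hat p(k):=\sum_xp(0,x)e^{ik\cdot x}$. Fourier inversion gives
\begin{equation}\label{eq:r}
r(t)\leq(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{-t(1-\Re\hat p(k))}\dd k.
\end{equation}
We always have $1-\Re\hat p(k)\geq c|k|^2$ on $[-\pi,\pi]^d$ for some $c=c(p)>0$ \cite[Section 7]{Spitzer}. For $d\geq3$, it follows that $p$ is admissible with $R(t)=O(t^{1-d/2})$. So the speed condition in (\ref{eq:H}) holds without any symmetry or moment assumption.

To obtain a definite exponent, suppose now that $p$ is also symmetric and that
\begin{equation}\label{eq:stable}
\lim_{k\to0}\frac{1-\hat p(k)}{|k|^s}=b\in(0,\infty),\qquad\text{where }0<s\leq2\text{ and }s<d.
\end{equation}
This covers the nearest neighbour model for $d\geq3$, with $s=2$ and $b=1/(2d)$. It also covers the kernels with $p(0,x)$ proportional to $|x|^{-d-s}$ for $x\neq0$, where $s<\min\{2,d\}$.

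\begin{prop}\label{prop:lattice}
Let $p$ be translation invariant, irreducible, and symmetric, assume (\ref{eq:stable}), and set $\alpha:=(d-s)/(2d)$. Let $G_1,\ldots,G_M\subset\IR^d$ be disjoint, bounded, non-empty open sets with boundaries of measure zero, and let $A_\lambda:=LG_\lambda\cap\IZ^d$. Then $p$ is admissible, (\ref{eq:H}) holds as $L\to\infty$, and the following statements are true.
\begin{enumerate}
\item $L^{-d-s}\Sigma$ converges to the positive definite matrix
\[
\Gamma_{\lambda\nu}:=\frac\gamma{b(2\pi)^d}\int_{\IR^d}\hat\II_{G_\lambda}(k)\,\overline{\hat\II_{G_\nu}(k)}\,\frac{\mathrm dk}{|k|^s}.
\]
In particular, $\IE|S_\lambda|/n_\lambda=\Theta(n_\lambda^{-\alpha})$, and $\IP(S_\lambda=0)=\Theta(n_\lambda^{\alpha-1})$ for even $n_\lambda$.
\item $\Delta=O(n^{-2\alpha})$, and $\Delta=\Theta(n^{-2\alpha})$ if $M=1$.
\item The conclusion of Corollary \ref{cor:deFinetti} holds with $\mu_n$ equal to the contraction, by $n_\lambda^{-\alpha}$ in coordinate $\lambda$, of the centred normal distribution $\mu$ with covariances $\Gamma_{\lambda\nu}/(|G_\lambda||G_\nu|)^{1-\alpha}$.
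\end{enumerate}
\end{prop}

\begin{proof}
Constants may depend on $p$ and on the sets $G_\lambda$. By irreducibility and (\ref{eq:stable}), $1-\hat p(k)\geq c|k|^s$ on $[-\pi,\pi]^d$. Thus (\ref{eq:r}) gives $R(t)=O(t^{1-d/s})$, which implies admissibility and (\ref{eq:H}). The choice $U=x^{s/(d+s)}$ shows
\begin{equation}\label{eq:rho}
\rho(x)\leq Cx^{-(d-s)/(d+s)},\qquad x\geq1.
\end{equation}
By (\ref{eq:var}) and Parseval's identity,
\[
\Sigma_{\lambda\nu}=\frac\gamma{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{\hat\II_{A_\lambda}(k)\,\overline{\hat\II_{A_\nu}(k)}}{1-\hat p(k)}\dd k.
\]
Divide by $L^{d+s}$ and substitute $k=y/L$. We have $L^{-d}\hat\II_{A_\lambda}(y/L)\to\hat\II_{G_\lambda}(y)$. On $|y|\leq\Lambda$, dominated convergence applies because $s<d$. The remaining part is $O(\Lambda^{-s})$, uniformly in $L$, by Parseval's identity. This proves the convergence. The matrix $\Gamma$ is positive definite because the functions $\II_{G_\lambda}$ are linearly independent. The orders of the margin and of the tie probability follow as in Section \ref{sec:cors}.

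As $\ell=\Theta(L^{d+s})$, statement 2 follows from (\ref{eq:rho}) and Theorems \ref{thm:LLT} and \ref{thm:LY}. Also, $\Sigma-N$ is positive definite for large $L$. After multiplying coordinate $\lambda$ by $n_\lambda^\alpha$, the covariance matrix of the measure $\mu_n$ in Corollary \ref{cor:deFinetti} converges to that of $\mu$. Since $\mu$ is non-degenerate, these normal distributions converge in total variation. This proves statement 3.
\end{proof}

\begin{example}
Consider the nearest neighbour model on $\IZ^3$, so that $\alpha=1/6$ and $\gamma$ is the escape probability of simple random walk. By (\ref{eq:LLT}) and (\ref{eq:rho}), every single group of $n$ voters, whatever its shape, satisfies $\Delta\leq Cn^{-1/5}$. For a cube, $\Delta=\Theta(n^{-1/3})$. If the cube has an even number of voters, then
\[
n^{5/6}\,\IP(S=0)\xrightarrow[n\to\infty]{}\frac2{\sqrt{3\gamma\mathcal I}},\qquad\mathcal I:=\int_{[0,1]^3}\int_{[0,1]^3}\frac{\mathrm dx\dd y}{|x-y|},
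\]
since $\Gamma=3\gamma\mathcal I/(2\pi)$.

For one group, the measure $\mu_n$ in Corollary \ref{cor:deFinetti} is the contraction of $\cN(0,1)$ by $\eps_n$, where $n\eps_n^2=\IE S^2/n-1$. All three regimes of \cite{Toth} therefore occur in this one equilibrium. Sufficiently distant individuals give fast convergence, sufficiently distant pairs of neighbours give the critical speed with $n\eps_n^2\to1-\gamma$, and cubes give the subcritical speed $n^{-1/6}$.
\end{example}

\begin{example}
Let the voters live on $\IZ^2$ and copy each other at rates proportional to $|x-y|^{-2-s}$, with $0<s<2$. Then $\alpha=(2-s)/4$ takes every value in $(0,1/2)$. The range $0.1\leq\alpha\leq0.2$ corresponds to $1.2\leq s\leq1.6$. For these values and a region of fixed shape with an even number $n$ of voters, the probability of a tie has an order between $n^{-0.9}$ and $n^{-0.8}$.
\end{example}

\section{Conclusion}\label{sec:Conclusion}

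For admissible voter models and groups satisfying (\ref{eq:H}), the voting margins are asymptotically normal down to a single vote. This has two consequences for voting theory.
\begin{itemize}
\item The probability of a tie in a group of even size is asymptotic to $2/(\pi\,\IE|S|)$, whatever the shape of the group. In these models, it is therefore legitimate to infer the probability of a tie from the typical margin.
\item In the lattice models of Proposition \ref{prop:lattice}, imitation produces subcritical de Finetti voting models, up to relabelling and an error that vanishes in total variation. The measure $\mu$ is normal, its covariances are determined by the geography of the groups, and the exponent is determined by the dimension and the range of imitation.
\end{itemize}
Our results do not cover recurrent models, such as the planar nearest neighbour model, whose equilibrium is unanimous. We have also not located the exact threshold for the local limit theorem between the speeds $o(1/\log t)$ and $O(\log\log t/\log t)$, and the network in Proposition \ref{prop:counter} is not translation invariant.

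\end{document}
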